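# How Many Draws Does Deterministic ADVI Need? Treedepth Thresholds for Structured Gaussian Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic ADVI (DADVI) minimizes a variational objective built from $N$ fixed Monte Carlo draws. Giordano, Ingram and Broderick (2024) showed that few draws can suffice for the mean-field family, whereas the full-rank objective is unbounded when $N$ is below the dimension $D$. We study the families in between: Gaussians whose precision matrix is supported on a graph $G$. For Cholesky reparameterizations we find the exact number of draws needed for a global minimizer to exist. A Markov chain generated in time order needs $D+1$ draws, as many as the full-rank family. The best ordering needs $\mathrm{td}(G)+1$, where $\mathrm{td}$ denotes treedepth.

Our main result is that, when $G$ is a forest, this number is optimal among all exact reparameterizations that are tame (o-minimal) and continuous in the noise, including nonlinear and overparameterized ones. With fewer draws there is an event of positive probability on which DADVI lacks a minimizer for some Gaussian posterior, or has unbounded error across Gaussian posteriors. For a chain the threshold is exactly $\lfloor\log_2D\rfloor+2$. For general graphs it is at least a constant times a fixed power of the treedepth. Finally, for posteriors that factor over a forest and have at most exponential tails, we give an unbiased objective that reproduces only edge marginals and has a minimizer with three draws in any dimension.

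## 1 Introduction

Black-box variational inference is attractive because it asks little of its user. Automatic differentiation variational inference (ADVI; Kucukelbir et al., 2017) requires only a log density, but its stochastic optimizer must be tuned and monitored. Giordano, Ingram and Broderick (2024) and Burroni, Domke and Sheldon (2023) avoid this burden by drawing the Monte Carlo noise once and minimizing the resulting deterministic function. Following the former authors, we call the method DADVI.

The risk is that the optimizer overfits the draws. Giordano et al. give favorable guarantees for the mean-field family and use $N=30$ draws in thousands of dimensions. They also prove that the full-rank objective is unbounded below when $N<D$, and they attribute the contrast to the expressiveness of the family. This leaves open the structured families that are natural for time series, spatial fields and hierarchies. A Gaussian Markov chain has $3D-1$ parameters, against $2D$ for mean field, so one might expect a constant number of draws to suffice for it.

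We show that this expectation is wrong. The relevant quantity is the *treedepth* of the family's dependence graph, which can be large even when the parameter count is small.

First, we analyze Cholesky reparameterizations on every graph and in every ordering. With the usual time-ordered sampler and $N=30$, the objective for a chain of length $30$ is almost surely unbounded, whatever the posterior. Generating midpoints first repairs this for every chain of length below $2^{29}$. On a general graph the best ordering needs exactly $\mathrm{td}(G)+1$ draws. For well-conditioned log-concave posteriors that are Markov with respect to $G$, order $\mathrm{td}(G)+\log D$ draws bring DADVI within any fixed error per coordinate of the *full-rank* optimum.

Second, we ask whether a different reparameterization could do better. We allow extra noise, redundant parameters, nonlinear transformations and discontinuous choices such as pivoting. We require continuity in the noise and tameness, a condition met by finite programs built from arithmetic, roots, exponentials, logarithms and comparisons. On a forest, none of these reparameterizations saves a single draw, if success is required with probability one. On general graphs, a bounded number of draws suffices in this sense exactly when the treedepth is bounded.

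Third, we show how to avoid the lower bound on forests. The bound arises from reproducing the entire joint law of the approximation. When the posterior factors over the forest, an unbiased objective needs only the edge marginals, and these can be generated from two-dimensional noise.

Section 2 gives definitions. Section 3 treats Cholesky samplers, Section 4 proves the lower bound for tame samplers, and Section 5 gives the two-dimensional construction. We discuss related work in Section 6. Throughout, our results concern global minimizers of the unregularized objective, which is how the DADVI estimate is defined.

## 2 Setup

Let $V:\mathbb R^D\to\mathbb R$ be the negative log posterior density, up to a constant. We call $V$ *confining* if it is continuous and $V(\theta)\ge a\|\theta\|-b$ for some $a>0$ and $b$. Every log-concave posterior with full support is confining.

Let $G$ be a graph on $\{1,\dots,D\}$. Write $\mathcal S_G$ for the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and put

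$$\mathcal Q_G=\{\mathcal N(\mu,K^{-1}):\ \mu\in\mathbb R^D,\ K\in\mathcal S_G,\ K\succ0\}.$$

The edgeless graph gives the mean-field family, and the complete graph gives the full-rank family.

A *sampler* for $\mathcal Q_G$ consists of a map $\eta\mapsto q_\eta=\mathcal N(\mu_\eta,K_\eta^{-1})$ from a finite-dimensional parameter set onto $\mathcal Q_G$, together with a function $\theta(\eta,z)$ that has law $q_\eta$ when $z\sim\gamma:=\mathcal N(0,I_m)$. The noise dimension $m$ is arbitrary. Given independent draws $Z=(z_1,\dots,z_N)$ from $\gamma$, the exact and DADVI objectives are

$$\mathcal L(\eta)=\mathbb E_{q_\eta}V+\tfrac12\log\det K_\eta,\qquad
\widehat{\mathcal L}(\eta)=\frac1N\sum_{n=1}^NV(\theta(\eta,z_n))+\tfrac12\log\det K_\eta .$$

Up to a constant, $\mathcal L(\eta)$ is the KL divergence from $q_\eta$ to the posterior.

A sampler is *rescalable* if, for every $\eta$, $i$, $s>0$ and $c$, replacing $\theta_i(\eta,\cdot)$ by $c+s(\theta_i(\eta,\cdot)-c)$ yields $\theta(\eta',\cdot)$ for some $\eta'$. Any sampler that ends with a free coordinatewise location and scale is rescalable.

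**Definition.** The draws *collide* if $\theta_i(\eta,z_1)=\dots=\theta_i(\eta,z_N)$ for some $\eta$ and $i$. They are *reliable* if there is a finite $M(Z)$ such that, for every Gaussian posterior $p\in\mathcal Q_G$, the objective $\widehat{\mathcal L}$ has a minimizer and all its minimizers satisfy $\mathrm{KL}(q_{\hat\eta}\|p)\le M(Z)$.

Reliability is a weak requirement. It concerns only posteriors that the family contains, and it allows any finite error. A collision rules it out.

**Proposition 1.** *Suppose the draws collide. Then they are not reliable. If the sampler is rescalable, then also $\inf_\eta\widehat{\mathcal L}(\eta)=-\infty$ for every $V$.*

*Proof.* Let the collision occur at $(\eta,i)$ with common value $c$. Rescaling coordinate $i$ about $c$ by a factor $s$ moves none of the $N$ evaluation points and lowers $\widehat{\mathcal L}$ by $\log s$. This proves the second claim.

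For the first, take $V_s(\theta)=\frac12\|\theta\|^2+\frac s2(\theta_i-c)^2$. It defines a posterior $p_s\in\mathcal Q_G$ with precision $A_s=I+se_ie_i^\top$. The value $B=\widehat{\mathcal L}(\eta)$ does not depend on $s$. Since $V_s\ge0$, any minimizer has $\frac12\log\det K_{\hat\eta}\le B$, and hence

$$\det(A_sK_{\hat\eta}^{-1})\ge(1+s)e^{-2B}.$$

The largest eigenvalue $\lambda$ of $A_sK_{\hat\eta}^{-1}$ therefore tends to infinity with $s$. So does $\mathrm{KL}(q_{\hat\eta}\|p_s)\ge\frac12(\lambda-1-\log\lambda)$. ∎

The *treedepth* $\mathrm{td}(G)$ is defined recursively. It is $0$ for the graph with no vertices, the maximum over components for a disconnected graph, and $1+\min_v\mathrm{td}(G-v)$ for a connected graph. A path on $D$ vertices has treedepth $\lfloor\log_2D\rfloor+1$.

## 3 DADVI with Cholesky samplers

The Cholesky sampler is $\theta=\mu+Rz$, where $R$ is the lower-triangular Cholesky factor of $K^{-1}$. It generates $\theta_1,\dots,\theta_D$ in turn from their conditional laws, and it is rescalable. Factoring the precision matrix instead, as in Tan and Nott (2018), gives the same sampler with the order reversed.

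Define

$$A(i)=\{j\le i:\ i\text{ and }j\text{ are connected in }G[\{j,\dots,D\}]\},\qquad h=\max_i|A(i)|.$$

Coordinate $\theta_i$ uses only the noise coordinates in $A(i)$. The number $h$ is the height of the elimination tree (Liu, 1990). Deleting the first vertex of a connected graph lowers $h$ by one, so the minimum of $h$ over orderings is $\mathrm{td}(G)$.

**Theorem 2.** *Consider the Cholesky sampler on any graph.*

1. *If $N\le h$, the draws collide almost surely, and so $\widehat{\mathcal L}$ is unbounded below for every $V$.*
2. *If $N\ge h+1$, then almost surely the draws are reliable and $\widehat{\mathcal L}$ has a minimizer for every confining $V$.*

*Proof sketch.* Although $K$ is sparse, row $i$ of $R$ can take any nonzero values on $A(i)$, subject to $R_{ii}>0$. When $N\le|A(i)|$, the row can therefore be made orthogonal to all differences of draws. When $N>h$, the draws control the norm of every row. Appendix A gives the full proof. ∎

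**Example 1.** For a chain in time order, $A(D)=\{1,\dots,D\}$. The threshold is $D+1$, the same as for the complete graph. In both cases $N=D$ is still degenerate, because the mean absorbs one draw. Generating the middle vertex of the chain first and recursing on the two halves lowers the threshold to $\lfloor\log_2D\rfloor+2$.

Somewhat above the threshold, DADVI is also accurate for non-Gaussian posteriors.

**Theorem 3.** *Suppose $V$ is twice continuously differentiable and that, for some $A\succ0$ and all $\theta$,*

$$\nabla^2V(\theta)\in\mathcal S_G\qquad\text{and}\qquad A\preceq\nabla^2V(\theta)\preceq\kappa A.$$

*Let $\mathcal L^*$ be the minimum of the exact objective over all Gaussians. There is an absolute constant $C$ such that, if $N\ge C(h+\log(D/\delta))$, then with probability at least $1-\delta$ every minimizer for the Cholesky sampler satisfies*

$$\frac{\mathcal L(\hat\eta)-\mathcal L^*}{D}\le\frac{80\,\kappa^5h}{\delta N}.$$

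See Appendix A for a proof.

## 4 A lower bound for every tame sampler

A sampler is *tame* if $\theta(\eta,z)$ is continuous in $z$ and if the parameter set, the map $\eta\mapsto(\mu_\eta,K_\eta)$ and the map $\theta$ are definable in an o-minimal expansion of the real field. The real exponential field is o-minimal (Wilkie, 1996). Definability therefore holds for programs that use a bounded number of arithmetic operations, roots, exponentials, logarithms and comparisons. We assume neither linearity in $z$ nor continuity in $\eta$.

Let $N^*(G)$ be the least $N$ for which some tame sampler has almost surely reliable draws. Theorem 2 gives $N^*(G)\le\mathrm{td}(G)+1$. Our main result is the converse for forests.

**Theorem 4.** *Let $F$ be a forest that is a subgraph of $G$, and let $N\le\mathrm{td}(F)$. For every tame sampler for $\mathcal Q_G$, the draws collide with positive probability. In particular, if $G$ is a forest, then*

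$$N^*(G)=\mathrm{td}(G)+1.$$

For a rescalable sampler, Proposition 1 adds that the objective is unbounded for *every* posterior on the same event. A collision within a subfamily is also a collision in any larger family. The collision statement thus applies to a normalizing flow that contains a tame sampler for $\mathcal Q_G$.

The proof asks how many freely placed points a level set of $\theta_i(\eta,\cdot)$ can be made to pass through. We send the edge correlations to zero one at a time and then restore them in reverse order. Each restoration lets us interpolate one more point, at one of two coordinates of our choosing. A knockout tournament then concentrates these gains on a single coordinate.

### 4.1 Restoring a parameter gains a point

We use the following standard facts about definable sets (van den Dries, 1998, Chapters 1, 3 and 6).

- **(T1)** Sets obtained from definable sets by Boolean operations and quantifiers are definable.
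- **(T2)** A definable set has finitely many connected components.
- **(T3)** The boundary of a definable set is Lebesgue null.
- **(T4)** A definable surjection has a definable right inverse.

For definable $S\subset\mathbb R^m$, put $\partial^*S=\mathrm{cl}(\mathrm{int}\,S)\cap\mathrm{cl}(\mathrm{int}\,S^c)$. By (T3), the two closed sets in this intersection cover $\mathbb R^m$. A connected set that misses their intersection meets only one of them. Hence:

- **(T5)** If $O$ is open, connected and disjoint from $\partial^*S$, then $O\cap S$ or $O\setminus S$ is null.

Now let $S_i^k(u)\subset\mathbb R^m$, for $1\le i\le D$, be definable families indexed by $u\in(0,c)^k$. For $\ell=k,\dots,1$ and $u'\in(0,c)^{\ell-1}$, define

$$S_i^{\ell-1}(u')=\{z:\ z\in S_i^\ell(u',t)\text{ for all sufficiently small }t>0\}.$$

These families are definable. By (T2), for fixed $z$ and $u'$ the indicator of $z\in S_i^\ell(u',t)$ is eventually constant as $t\downarrow0$. The indicators of $S_i^\ell(u',t)$ therefore converge pointwise to that of $S_i^{\ell-1}(u')$.

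Call a list of vertices $(i_1,\dots,i_n)$, with repetitions allowed, *feasible at level $\ell$* if the set

$$\{(y_1,\dots,y_n):\ \text{for some }u\in(0,c)^\ell,\ \ y_a\in\partial^*S^\ell_{i_a}(u)\text{ for all }a\}\tag{1}$$

has positive measure. We call such a $u$ a *witness* for $y$. The empty list is feasible at every level, and a sublist of a feasible list is feasible.

**Lemma 5.** *Suppose a list is feasible at level $\ell-1$.*

1. *It is feasible at level $\ell$.*
2. *Let $i,j$ be vertices, possibly equal, and let $f(u)=\gamma(S_i^\ell(u)\cap S_j^\ell(u))$. Suppose $f$ tends to a constant $f_0$ as $u_\ell\downarrow0$, uniformly in the other coordinates, and never equals $f_0$. Then at least one of the two lists obtained by appending $i$ or $j$ is feasible at level $\ell$.*

*Proof.* Let $J$ be the set (1) at level $\ell-1$. Let $J_\varepsilon$ be the set of $y$ that have a level-$\ell$ witness with $u_\ell<\varepsilon$. We first show that $J\subset\mathrm{cl}(J_\varepsilon)$.

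Take $y\in J$ with witness $u'$, and take an arbitrarily small open ball around each $y_a$. That ball meets both $S_{i_a}^{\ell-1}(u')$ and its complement in positive measure. By dominated convergence, the same is true of $S^\ell_{i_a}(u',t)$ for all small $t$ and all $a$. By (T5), each ball contains a point of $\partial^*S_{i_a}^\ell(u',t)$. This proves the inclusion.

The set $J_\varepsilon$ is definable, so (T3) shows that $J\setminus J_\varepsilon$ is null. Hence $J'=J\cap\bigcap_{r\ge1}J_{1/r}$ has positive measure, which proves part 1.

For part 2, fix $y\in J'$ and let $P(y)$ be its set of level-$\ell$ witnesses. This set contains points with $u_\ell$ arbitrarily small. By hypothesis, $f$ therefore takes infinitely many values on $P(y)$. Consider the definable set

$$W(y)=\bigcup_{u\in P(y)}\big(\partial^*S_i^\ell(u)\cup\partial^*S_j^\ell(u)\big).$$

Suppose it is null. Then its closure is null by (T3), and the complement of the closure has finitely many components by (T2). By (T5), for each $u\in P(y)$ both $S_i^\ell(u)$ and $S_j^\ell(u)$ agree almost everywhere with unions of these components. So $f$ takes only finitely many values on $P(y)$, a contradiction.

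Thus $W(y)$ has positive measure for every $y\in J'$. By Fubini's theorem, $\{(y,w):w\in W(y)\}$ has positive measure. This set is the union of the sets (1) for the two extended lists, so one of them is feasible. ∎

We apply the lemma as follows. Take a definable family of centered Gaussians in $\mathcal Q_G$ indexed by $v\in(0,c)^{k-1}$, with standard deviations $\sigma_i(v)$ and correlations $C_{ij}(v)$. By (T4), choose corresponding sampler parameters $\eta(v)$ definably, and set

$$S_i^k(v,x)=\{z:\ \theta_i(\eta(v),z)\le x\,\sigma_i(v)\}.$$

Then $S_i^{k-1}(v)=\{z:\theta_i(\eta(v),z)\le0\}$. The formula for a bivariate normal orthant probability gives

$$\gamma\big(S_i^{k-1}(v)\cap S_j^{k-1}(v)\big)=\frac14+\frac{\arcsin C_{ij}(v)}{2\pi}.\tag{2}$$

By dominated convergence, (2) holds at the lower levels as well, with $C_{ij}$ replaced by its iterated limit.

**Lemma 6.** *In this setting, suppose a vertex occurs $n$ times in a list that is feasible at level $k-1$. Then $N$ draws collide with positive probability whenever $N\le n+1$.*

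*Proof.* Call the vertex $i$. We have $\gamma(S_i^k(v,x))=\Phi(x)$, where $\Phi$ is the standard normal distribution function. This exceeds $1/2$ and tends to $1/2$ as $x\downarrow0$. Lemma 5 with $j=i$, followed by passage to a sublist, shows that $N$ copies of $i$ are feasible at level $k$.

With positive probability, then, all $N$ draws lie in one set $\partial^*S_i^k(v,x)$. By continuity in $z$, the function $\theta_i(\eta(v),\cdot)$ equals $x\sigma_i(v)$ on that set. ∎

### 4.2 Forests

*Proof of Theorem 4.* We first observe that every tree $T$ with at least one edge has an edge whose removal leaves two trees of treedepth at least $\mathrm{td}(T)-1$. Otherwise, direct each edge away from a side of treedepth at most $\mathrm{td}(T)-2$. Some vertex $w$ has no outgoing edge. Every component of $T-w$ then has treedepth at most $\mathrm{td}(T)-2$, contradicting the definition of $\mathrm{td}(T)$.

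Add isolated vertices so that $F$ spans $G$. Delete edges of the kind just described until none remain, and label them $e_1,\dots,e_{k-1}$ in reverse order of deletion. Let $F_\ell$ be the spanning forest with edges $e_1,\dots,e_\ell$. By construction, $e_\ell$ joins two components $T_1,T_2$ of $F_{\ell-1}$ into a tree $T$, with

$$\mathrm{td}(T_1),\ \mathrm{td}(T_2)\ \ge\ \mathrm{td}(T)-1.\tag{3}$$

For $v\in(0,1)^{k-1}$, take the centered Gaussian Markov field on $F$ with unit variances and correlation $v_\ell$ across $e_\ell$. It belongs to $\mathcal Q_G$. Its correlation $C_{ij}$ is the product of the edge correlations along the path from $i$ to $j$, or zero if there is no path.

We claim that for each $\ell\le k-1$ there is a list, feasible at level $\ell$, in which every component $T$ of $F_\ell$ has a vertex occurring at least $\mathrm{td}(T)-1$ times. For $\ell=0$ the empty list will do.

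Given such a list at level $\ell-1$, let $i\in T_1$ and $j\in T_2$ be the distinguished vertices of the components joined by $e_\ell$. By (3), each occurs at least $\mathrm{td}(T)-2$ times. The path between them lies in $F_\ell$ and contains $e_\ell$. So at level $\ell$ we have $0<C_{ij}\le v_\ell$, and by (2) Lemma 5 applies with $f_0=1/4$. One of $i$ and $j$ gains an occurrence, and it serves as the distinguished vertex of $T$. No other count changes, so the claim follows.

At level $k-1$, some vertex occurs at least $\mathrm{td}(F)-1$ times. Lemma 6 gives the collision. When $G=F$, Proposition 1 gives $N^*(G)\ge\mathrm{td}(G)+1$, and Theorem 2 gives the reverse inequality. ∎

**Remark 1.** The collision statement is false without tameness. Consider a chain with nonzero edge correlations $\rho_i$, and put $t_1=1$ and $t_{i+1}=t_i/\rho_i^2$. The standardized coordinates can be represented as $\pm B(t_i)/\sqrt{t_i}$ for a Brownian motion $B$. Choose rationals $0<s_0<t_1<s_1<\dots<t_D<s_D$. Generate the values $B(s_i)$ first, and then generate each $B(t_i)$ by the Brownian bridge formula.

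For fixed rationals and signs, coordinate $i$ is $r(t_i)^\top z$ for a smooth curve $r$ of unit vectors. A collision of three draws imposes two linear conditions with one free parameter, and so has probability zero. There are only countably many choices of rationals and signs, and zero correlations merely split the chain. So three draws almost surely do not collide. In particular, Theorem 4 cannot be proved by counting parameters near a generic member of the family.

### 4.3 General graphs

Graphs with many cycles carry a second obstruction. Let $\nu(G)$ be the largest nullity of a positive semidefinite $K_0\in\mathcal S_G$ such that every quadratic form on $\ker K_0$ is the restriction of a member of $\mathcal S_G$. This condition is the Strong Arnold Property, and $\nu(G)$ is the parameter $\nu^=$ of van der Holst (2003). It is at least the size of any clique: take $K_0$ diagonal, equal to zero on the clique and one elsewhere.

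**Theorem 7.** *For every tame sampler for $\mathcal Q_G$, the draws collide with positive probability if $N\le\lfloor\nu(G)/2\rfloor+1$. Moreover, there is an absolute constant $c_0>0$ such that every graph satisfies*

$$c_0\,\mathrm{td}(G)^{1/11}\le N^*(G)\le\mathrm{td}(G)+1.$$

*Proof sketch.* In a limit, some $\nu(G)$ coordinates can be given arbitrary correlations. We apply Lemma 5 once to each pair of them. The bound in terms of treedepth then follows from Theorem 4 and excluded-minor theorems. Appendix B gives the full proof. ∎

Table 1 collects some consequences. The global–local graph corresponds to the models in Section 4.2 of Giordano et al. (2024): each local block forms a clique together with the global block.

| Graph | $N^*$ is at least | $N^*$ is at most |
|---|---|---|
| No edges (mean field) | $2$ | $2$ |
| Chain of length $D$ | $\lfloor\log_2D\rfloor+2$ | $\lfloor\log_2D\rfloor+2$ |
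| Any forest | $\mathrm{td}(G)+1$ | $\mathrm{td}(G)+1$ |
| Global–local, block sizes $d_\gamma,d_\lambda$ | $\lfloor(d_\gamma+d_\lambda)/2\rfloor+2$ | $d_\gamma+d_\lambda+1$ |
| $L\times L$ lattice | $\lfloor L/4\rfloor+2$ | $3L+1$ |
| Complete (full rank) | $\lfloor D/2\rfloor+2$ | $D+1$ |

*Table 1: Draws needed for almost sure reliability with the best tame sampler.*

## 5 Avoiding the lower bound by sharing noise

Theorem 4 uses the correlations between distant coordinates. If the posterior factors over the forest, these correlations do not enter $\mathbb E_qV$, and we need not reproduce them.

Let $G$ be a forest and suppose $V(\theta)=\sum_cV_c(\theta_c)$, where $c$ ranges over vertices and edges. Parameterize $\mathcal Q_G$ by means $\mu_i$, standard deviations $\sigma_i$ and edge correlations $\rho_e\in(-1,1)$. Root each component. Set $\varphi_i=0$ at each root, and set $\varphi_j=\varphi_i+\arccos\rho_{ij}$ when $j$ is a child of $i$. For $\zeta\sim\mathcal N(0,I_2)$, define

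$$\tilde\theta_i(\eta,\zeta)=\mu_i+\sigma_i\,(\cos\varphi_i,\ \sin\varphi_i)\,\zeta .$$

The vector $\tilde\theta$ lies in a plane, so it is not a sampler when $D>2$. However, it has the same law as $q_\eta$ on every vertex and edge. Provided the factors are integrable under Gaussians, independent draws $\zeta_1,\dots,\zeta_N$ therefore give an unbiased estimate of $\mathcal L$:

$$\widetilde{\mathcal L}(\eta)=\frac1N\sum_nV(\tilde\theta(\eta,\zeta_n))-\sum_i\log\sigma_i-\frac12\sum_e\log(1-\rho_e^2).$$

Evaluating it requires $G$ and $V$, but not the individual factors.

**Proposition 8.** *If $N\ge3$, then almost surely $\widetilde{\mathcal L}$ has a minimizer for every confining $V$.*

*Suppose further that each $\nabla V_c$ is $\beta_c$-Lipschitz, that $\sum_{c\ni i}\beta_c\le\beta$ for every $i$, and that $V(\theta)\ge V(\theta_0)+\frac\alpha2\|\theta-\theta_0\|^2$ for some $\theta_0$ and $\alpha>0$. Put $\kappa=\beta/\alpha$. Let $\omega$ be the 2-Wasserstein distance between the empirical law of the $\zeta_n$ and $\mathcal N(0,I_2)$. If $\omega\le1/(6\kappa)$, then every minimizer $\tilde\eta$ satisfies*

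$$\frac{\mathcal L(\tilde\eta)-\min_{\mathcal Q_G}\mathcal L}{D}\le12\,\kappa\,(2+\log\kappa)\,\omega .$$

See Appendix C for a proof. The quantity $\omega$ tends to zero almost surely as $N$ grows, and it does not involve $D$, $G$ or $V$. One set of points in the plane thus serves all these problems, with no logarithmic dependence on dimension and no convexity assumption.

## 6 Related work

The closest earlier result is the full-rank degeneracy for $N<D$ in Section 4.3 of Giordano et al. (2024); see also Burroni et al. (2023). The rescaling argument in Proposition 1 uses their mechanism of gaining entropy in a direction that the draws do not see. We know of no earlier threshold for DADVI on general graphs, and of no earlier lower bound covering nonlinear reparameterizations. For stochastic gradient methods, dimension dependence has been studied by Ko et al. (2024) for structured families and by Kim et al. (2025) for mean field. Those methods redraw the noise at each step.

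Our almost sure threshold is analogous to the maximum likelihood threshold of a Gaussian graphical model (Buhl, 1993; Gross and Sullivant, 2018). That threshold is bounded on forests. The difference is that data stay fixed during optimization, whereas the DADVI evaluation points move with the parameters.

The midpoint ordering is Lévy's construction of Brownian motion, which is also used in quasi-Monte Carlo (Moskowitz and Caflisch, 1996). Its counterpart for sparse matrices is nested dissection (George, 1973). The edge-splitting property of trees is known (Dvořák et al., 2012).

Lemma 5 is modeled on the principle that the new limits of a definable family form a family of smaller dimension (van den Dries, 2005). The counting in Section 4 is related in spirit to lower bounds for range products (Alon and Schieber, 1987) and distance labels (Gavoille et al., 2004).

Section 5 uses the known rank-two completion of covariances on a forest (see Laurent and Varvitsiotis, 2014). Barfoot et al. (2020) also exploit the fact that only factor marginals matter, by integrating each factor separately.

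## 7 Conclusion

The number of draws that DADVI needs is not determined by the number of variational parameters. For a Markov chain it is $D+1$ with the usual sampler and $\lfloor\log_2D\rfloor+2$ with the best tame sampler. When the posterior factors along the chain, an objective that reproduces only edge marginals is well posed with three.

The results have limits. Theorem 2 gives failure with probability one, but Theorems 4 and 7 give only positive probability, which we do not quantify. An unbounded objective may still have useful local minima, and we do not analyze constraints or penalties. For graphs with cycles our bounds generally do not match, and we leave open whether $N^*(G)$ is always within a constant factor of $\mathrm{td}(G)$.

## Appendix A. Behavior of Cholesky samplers

Given $\theta_1,\dots,\theta_{j-1}$, the precision of the remaining coordinates is the corresponding principal submatrix of $K$. Let $C$ be the component of $j$ in $G[\{j,\dots,D\}]$. It follows that

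$$R_{ij}=\frac{(K_C^{-1})_{ij}}{\sqrt{(K_C^{-1})_{jj}}}\quad\text{for }i\in C,\qquad R_{ij}=0\quad\text{otherwise}.\tag{4}$$

Thus $R$ lies in the linear space $\mathcal R$ of matrices whose $i$th row is supported on $A(i)$. The relation $j\in A(i)$ is reflexive and transitive, so $\mathcal R$ is closed under products and inverses.

### A.1 Proof of Theorem 2, part 1

Fix $i$ with $A(i)=\{j_1<\dots<j_h=i\}$. We claim that the entries $R_{ij_t}$ can be prescribed arbitrarily, provided they are nonzero and $R_{ii}>0$.

Let $C_t$ be the component of $i$ in $G[\{j_t,\dots,D\}]$. For $t<h$, the smallest vertex of the component of $i$ in $C_t-j_t$ is the next element of $A(i)$, so that component is $C_{t+1}$. Hence $j_t$ has a neighbor in $C_{t+1}$, and $C_t\setminus C_{t+1}$ is connected.

Call a positive definite matrix on a connected vertex set *tree-like* if its nonzero off-diagonal entries form a spanning tree of the induced subgraph. Its inverse has no zero entries, because the edge correlations are nonzero and correlations multiply along paths.

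Choose $K_{C_h}$ tree-like, and scale it to give the prescribed $R_{ii}$. Now suppose a tree-like $K_{C_{t+1}}$ has been chosen, with inverse $M$. On $C_t\setminus C_{t+1}$, choose a tree-like matrix whose inverse has $(j_t,j_t)$ entry equal to $1$. Join the two blocks by a symmetric pair of entries $-b$ between $j_t$ and a neighbor $a\in C_{t+1}$. For $0<|b|<M_{aa}^{-1/2}$ the result is tree-like, and block inversion in (4) gives

$$R_{ij_t}=\frac{bM_{ia}}{\sqrt{1-b^2M_{aa}}}.$$

As $b$ varies, this takes every nonzero real value. The entries already prescribed depend only on $K_{C_{t+1}}$, so they are unchanged. On reaching $C_1$, extend $K$ by the identity. This proves the claim.

For $j\in A(i)$, let $d_j=(z_{nj}-z_{Nj})_{n<N}\in\mathbb R^{N-1}$. Since $h\ge N$, almost surely each $d_j$ lies in the span of the others. The space of linear relations among them thus lies in no coordinate hyperplane. So there is a relation $\sum_jr_jd_j=0$ with every $r_j\ne0$, and we may take $r_i>0$. Prescribing $R_{ij}=r_j$ gives a collision. ∎

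### A.2 Proofs of Theorem 2, part 2, and Theorem 3

Let $\lambda$ be the minimum over $i$ of the smallest eigenvalue of the empirical second-moment matrix of the vectors $(1,(z_{nj})_{j\in A(i)})$. Then $\lambda\le1$, and $\lambda>0$ almost surely when $N\ge h+1$. Working row by row, for $b\in\mathbb R^D$ and $U\in\mathcal R$ we have

$$\frac1N\sum_n\|b+Uz_n\|^2\ge\lambda\big(\|b\|^2+\|U\|_F^2\big).\tag{5}$$

For confining $V$, (5) shows that the average of $V(\mu+Rz_n)$ grows at least linearly in $\|(\mu,R)\|$. The remaining term of $\widehat{\mathcal L}$ is $-\sum_i\log R_{ii}$. On a sublevel set, $(\mu,R)$ is therefore bounded and each $R_{ii}$ is bounded away from zero. Sublevel sets are thus compact, and a minimizer exists.

Now assume the hypotheses of Theorem 3. The optimal full-rank Gaussian $q^*$ satisfies $\mathbb E_{q^*}\nabla V=0$ and $K^*=\mathbb E_{q^*}\nabla^2V$ (Opper and Archambeau, 2009). In particular, $q^*\in\mathcal Q_G$. Write $\eta^*=(\mu^*,R^*)$ for its parameters, and put $\bar V(x)=V(\mu^*+R^*x)$. Then

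$$\kappa^{-1}I\preceq\nabla^2\bar V\preceq\kappa I,\qquad\mathbb E\nabla\bar V(z)=0,\qquad\mathbb E[\nabla\bar V(z)z^\top]=I.$$

Any member of $\mathcal Q_G$ can be written as $\mu=\mu^*+R^*b$ and $R=R^*(I+U)$ with $U\in\mathcal R$. Put $w=(b,U)$ and $\psi=\sum_i(U_{ii}-\log(1+U_{ii}))\ge0$. Define

$$g=\Big(\frac1N\sum_n\nabla\bar V(z_n),\ \ \Pi_{\mathcal R}\Big[\frac1N\sum_n\nabla\bar V(z_n)z_n^\top-I\Big]\Big),$$

where $\Pi_{\mathcal R}$ is the orthogonal projection onto $\mathcal R$. Taylor's theorem and (5) give

$$\mathcal L(\eta)-\mathcal L^*\le\frac\kappa2\|w\|^2+\psi,\qquad
\widehat{\mathcal L}(\eta)-\widehat{\mathcal L}(\eta^*)\ge\langle g,w\rangle+\frac\lambda{2\kappa}\|w\|^2+\psi .$$

At a minimizer the last expression is nonpositive. Since $\|g\|\|w\|\le\frac\lambda{4\kappa}\|w\|^2+\frac\kappa\lambda\|g\|^2$, we obtain $\frac\lambda{4\kappa}\|w\|^2+\psi\le\frac\kappa\lambda\|g\|^2$. Therefore

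$$\mathcal L(\hat\eta)-\mathcal L^*\le2\kappa^3\|g\|^2/\lambda^2.\tag{6}$$

For a Gaussian posterior in $\mathcal Q_G$, we may take $\kappa=1$, and $\nabla\bar V(x)=x$. The right side of (6) then depends only on the draws. This proves reliability and completes Theorem 2.

In general, $f=\partial_i\bar V(z)$ is a centered, $\kappa$-Lipschitz function of $z$. The Gaussian Poincaré inequality, applied to $f$ and to $f^2$, gives $\mathbb Ef^2\le\kappa^2$ and $\mathbb Ef^4\le5\kappa^4$. By Cauchy–Schwarz, the product of $f$ with any coordinate of $z$ has second moment at most $4\kappa^2$. Each entry of $g$ is a centered sample mean, so

$$\mathbb E\|g\|^2\le\kappa^2D(1+4h)/N\le5\kappa^2hD/N.$$

By Markov's inequality, $\|g\|^2\le10\kappa^2hD/(\delta N)$ with probability at least $1-\delta/2$.

Finally, for $N$ independent isotropic vectors in $\mathbb R^d$ with absolutely bounded sub-Gaussian norm, the empirical second-moment matrix is at least $I/2$ with probability $1-2e^{-t}$ once $N\ge C'(d+t)$ (Vershynin, 2012, Theorem 5.39). A union bound over $i$ gives $\lambda\ge1/2$ with probability at least $1-\delta/2$. Substituting both bounds into (6) proves Theorem 3. ∎

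## Appendix B. Proof of Theorem 7

**The collision bound.** Let $K_0$ attain $\nu=\nu(G)$. Choose a $D\times\nu$ matrix $B$ whose columns span $\ker K_0$ and whose rows indexed by some set $I$ form the identity matrix. By the definition of $\nu$, there is a linear map $M\mapsto W(M)\in\mathcal S_G$ with $B^\top W(M)B=M$ for all symmetric $M$.

For a correlation matrix $C$ on $I$ with off-diagonal entries in $(0,c)$, and for $t\in(0,c)$, put

$$K(C,t)=K_0/t+W(C^{-1}).$$

Complete the columns of $B$ to a basis. In that basis the quadratic form $K(C,t)$ has diagonal blocks $C^{-1}$ and $K_1/t+O(1)$, for a fixed $K_1\succ0$, and it has bounded off-diagonal blocks. So $K(C,t)\succ0$ if $c$ is small enough, and $K(C,t)^{-1}\to BCB^\top$ as $t\downarrow0$. In particular, the covariance on $I$ tends to $C$.

Apply Section 4.1 with $v$ listing the $\binom\nu2$ entries of $C$, followed by $t$. At the level whose last coordinate is $C_{ij}$, equation (2) shows that Lemma 5, part 2, applies to $i$ and $j$. We obtain a feasible list of $\binom\nu2$ vertices from $I$. By part 1, it remains feasible when $t$ is restored. Some vertex occurs at least $\lceil(\nu-1)/2\rceil=\lfloor\nu/2\rfloor$ times, and Lemma 6 applies.

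**Lattices.** The parameter $\nu$ does not increase under taking minors (van der Holst, 2003; see Laurent and Varvitsiotis, 2014, Section 2.4). Following Colin de Verdière (1998), consider the triangular grid $T_n$. Its vertices are the pairs $(a,b)$ of nonnegative integers with $a+b<n$. Its edges form the triangles $\{(a,b),(a+1,b),(a,b+1)\}$.

The form $\sum(x_{a,b}+x_{a+1,b}-x_{a,b+1})^2$, summed over these triangles, has an $n$-dimensional kernel. A basis matrix for the kernel has as its rows the coefficient vectors of the polynomials $s^a(1+s)^b$. The outer products of these rows correspond to the polynomials $(ss')^a((1+s)(1+s'))^b$. These are linearly independent, and there are $n(n+1)/2$ of them. Diagonal matrices therefore restrict to all quadratic forms on the kernel, and $\nu(T_n)\ge n$.

The graph $T_n$ is a minor of the $n\times2n$ lattice: represent $(a,b)$ by the vertices in columns $2a+b$ and $2a+b+1$ of row $b$. So if $G$ has an $L\times L$ lattice minor, then $\nu(G)\ge\lfloor L/2\rfloor$ and

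$$N^*(G)\ge\lfloor L/4\rfloor+2.\tag{7}$$

For the upper bound in Table 1, delete the middle column of the lattice and then the middle row of each half. This adds at most $3L/2$ to the depth and leaves lattices of side at most $L/2$. Hence the treedepth is at most $3L$.

**All graphs.** We use two published results.

- A graph with no $L\times L$ lattice minor has treewidth $O(L^9\operatorname{polylog}L)$ (Chuzhoy and Tan, 2021).
- For an absolute constant $C$ and all positive integers $a,b$, a graph of treedepth at least $Cab$ has treewidth at least $a$ or contains a tree of treedepth at least $b$ as a subgraph (Czerwiński et al., 2021).

Let $N=N^*(G)$. By (7), $G$ has no $4N\times4N$ lattice minor, so its treewidth is $O(N^{10})$. By Theorem 4, it contains no tree of treedepth at least $N$. Hence $\mathrm{td}(G)=O(N^{11})$. The upper bound on $N^*(G)$ is Theorem 2. ∎

## Appendix C. Proof of Proposition 8

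Write $S=\sum_i(\mu_i^2+\sigma_i^2)$. For $N\ge3$, the vectors $(1,\zeta_n)$ almost surely span $\mathbb R^3$. Then $\frac1N\sum_n\|\tilde\theta(\eta,\zeta_n)\|^2\ge\lambda S$ for some $\lambda>0$ that does not depend on $\eta$. For confining $V$, each sublevel set of $\widetilde{\mathcal L}$ therefore has $S$ bounded, each $\sigma_i$ bounded away from $0$, and each $|\rho_e|$ bounded away from $1$. So a minimizer exists.

For the error bound, translate so that $\theta_0=0$ and $V(0)=0$. Since $\nabla V(0)=0$, we can subtract from each factor its affine part at $0$ without changing $V$. Then

$$|V_c(x)-V_c(y)|\le\tfrac12\beta_c\|x-y\|(\|x\|+\|y\|).$$

In particular, $V(\theta)\le\frac\beta2\|\theta\|^2$, and so $\kappa\ge1$.

Couple the empirical law of the $\zeta_n$ optimally with $\mathcal N(0,I_2)$, and let $x$ and $y$ be the respective values of $\tilde\theta_c$. Put $s_c^2=\sum_{i\in c}(\mu_i^2+\sigma_i^2)$. The $L^2$ norm of $y$ is $s_c$, and that of $x-y$ is at most $s_c\omega$. By Cauchy–Schwarz, the error in factor $c$ is at most $\beta_cs_c^2\,\omega(1+\omega/2)$. Summing over factors gives, for every $\eta$,

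$$|\widetilde{\mathcal L}-\mathcal L|\le\tfrac32\beta\omega S\le\tfrac\alpha4S.\tag{8}$$

Put $r=\alpha S/D$. The growth condition on $V$, inequality (8) and the bound $\sum_i\log\sigma_i\le\frac D2\log(S/D)$ show that both objectives are at least

$$\tfrac D2\big(r/2-\log r+\log\alpha\big).$$

At $\mathcal N(0,I/\beta)$, both are at most $\frac D2(\frac32+\log\beta)$. Since $\log r\le r/4+1/2$, a minimizer of either objective has $r\le8+4\log\kappa$. Applying (8) at the two minimizers gives

$$\mathcal L(\tilde\eta)-\min_{\mathcal Q_G}\mathcal L\le3\beta\omega\,\frac D\alpha\,(8+4\log\kappa)=12\,\kappa\,(2+\log\kappa)\,\omega D.\qquad∎$$
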